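\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\eps}{\epsilon}
\newcommand{\Lf}{\mathcal{L}_f}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{A Short Proof of Ultimate Bounds in Learning with\\ Decision-Dependent Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a deployed model changes the data on which it is later trained, repeated gradient descent no longer follows the gradient of the true risk. Dong, Zhang, and Ratliff showed that its flow still approaches a neighborhood of a local performative risk minimizer exponentially fast, and then remains there. Their proof treats these two stages separately, using the comparison principle for the first and an invariant sublevel set for the second. We obtain both bounds, with the same constants, from one chain of inequalities, which compares the current state with the state at the last visit to a small ball. The argument uses nothing beyond the mean value theorem, and it shows that the assumed upper bound on the gradient can be dropped. Additionally, we correct a misplaced constant in the published smallness condition, and determine exactly when the statement is true as printed.
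\end{abstract}

\section{INTRODUCTION}
\label{sec:intro}

Predictions that are used to make decisions tend to change the population being predicted. A learner who retrains on fresh data is therefore part of a feedback loop, and this loop may have several long-run outcomes. If the learner starts near a good model, will retraining keep it there?

The performative prediction framework of \citet{Perdomo} makes this question precise. A decision $x \in \mathbb{R}^n$ induces a data distribution $\mathcal{D}(x)$, and incurs the loss $\ell(z,x)$ on a data point $z$. The decoupled performative risk and the performative risk are:
\begin{equation}
R(x_1,x_2) = \mathbb{E}_{Z \sim \mathcal{D}(x_2)}[\ell(Z,x_1)], \qquad PR(x) = R(x,x).
\end{equation}
A learner who takes small gradient steps, ignoring their effect on the data, is modeled by the repeated gradient descent (RGD) flow:
\begin{equation}
\label{eq:flow}
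\dot x = f(x) := -\nabla_{x_1} R(x,x).
\end{equation}
The main result of \citet[Theorem 1]{Dong} is that trajectories of this flow which start near a local minimizer of $PR$ obey an exponential bound up to some time $T$, and an ultimate bound afterward.

In this paper, we give a simpler proof of that result, stated here as Theorem~\ref{th:main}. Informally, the idea is the following. Outside a small ball around the minimizer, the additive errors in the hypotheses are small relative errors, so the excess risk decays exponentially. To bound the state at time $t$, we apply this decay starting from the \emph{last} time the trajectory was in the ball. If there was no such time, we get the exponential bound, and if there was one, we get the ultimate bound. Changing one line of the proof gives Theorem~\ref{th:lower}, which has weaker hypotheses and a rate that is at least as good.

One correction is needed. The smallness condition printed in \citet{Dong} differs by a factor $c_4$ from the condition that their proof uses. Theorem~\ref{th:main} assumes the latter, and contains the printed statement whenever $c_4 \ge 1$. For $c_4 < 1$ the printed statement can be false, and Proposition~\ref{prop:printed} establishes it in exactly the range where it is true.

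Section~\ref{sec:background} reviews earlier proofs and the origins of our tools. Section~\ref{sec:model} gives the hypotheses and an example. Section~\ref{sec:analysis} contains the main theorem and its complete proof, and Section~\ref{sec:closing} concludes. The printed condition is examined in Appendix~\ref{app:printed}.

\section{BACKGROUND}
\label{sec:background}

Early work on performative prediction concentrated on global convergence. In \citet{Perdomo}, the authors give conditions under which retraining converges to a stable point, and bound the distance from that point to the risk minimizers. Stochastic versions are analyzed in \citet{Mendler} and \citet{Drusvyatskiy}. In \citet{Dong}, the authors allow several local minimizers and estimate a region of attraction for each. A recent survey is \citet{Kehrenberg}.

Closest to our work are proofs of ultimate boundedness in control theory. The proof in \citet[Appendix A]{Dong} follows the pattern of \citet[Theorem 4.18 and Lemma 9.2]{Khalil}: a comparison argument is used up to a first hitting time, and a positively invariant sublevel set is used from then on. In \citet{Cui}, the authors use the same pattern to prove a form of input-to-state stability for perturbed gradient flows. In \citet{Sontag}, the author bounds such flows by the maximum of a decaying term and a constant, by appeal to a comparison theorem. The latter two papers assume that the objective is proper on the whole state space, and they give up half of the squared gradient to Young's inequality, so their estimates do not yield the constants considered here.

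Our ingredients have precedents. We use the same Lyapunov function as \citet{Dong}. Regarding a bounded disturbance as a state-bounded one away from the equilibrium is a basic idea of input-to-state stability \citep{SontagWang}. Last-visit times are a folklore device for differential inequalities, and are one way to prove invariance of sublevel sets. The observation that a lower bound on the gradient suffices for stability appears in \citet{Sontag}. Our contribution is to combine these ideas so that a single estimate gives the transient bound, the ultimate bound, and confinement to the region where the hypotheses hold.

\section{RISKS, FLOWS, AND ASSUMPTIONS}
\label{sec:model}

In this section, we fix the setting, which is that of \citet{Dong}. The function $R$ is continuously differentiable, and Equation~\eqref{eq:flow} has a unique solution $x(t)$, $t \ge 0$, from each initial condition $x_0$.

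Let $x^*$ be an isolated local minimizer of $PR$. The \textbf{excess risk} is $V(x) = PR(x) - PR(x^*)$, and the \textbf{performative perturbation} is $g(x) = \nabla_{x_2}R(x,x)$. By the chain rule, $f = -\nabla V + g$. The \textbf{derivative of $V$ along the flow} therefore satisfies:
\begin{equation}
\label{eq:cs}
\Lf V := \langle \nabla V, f \rangle \le -|\nabla V|^2 + |\nabla V|\,|g|.
\end{equation}
We collect the curvature and perturbation hypotheses of \citet{Dong} in one place.

\begin{assumption}[Curvature and perturbation bounds]
\label{ass:main}
There are positive constants $c_1, c_2, c_3, c_4, \eps, \delta, r$ such that, on the ball $U = \{x : |x - x^*| \le r\}$:
\begin{gather}
c_1|x-x^*|^2 \le V(x) \le c_2|x-x^*|^2, \label{eq:V}\\
c_3|x-x^*| - \delta \le |\nabla V(x)| \le c_4|x-x^*| + \delta, \label{eq:grad}\\
|g(x)| \le \eps|x-x^*| + \delta. \label{eq:g}
\end{gather}
\end{assumption}

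\subsection{EXAMPLE}
\label{sec:example}

The following scalar problem will mark the limits of the results. Given $c, h > 0$, let $a = h^2/(c+1)$ and $b = 1 + (c+1)/h$. Take the squared error loss $\ell(z,x) = \frac{a}{2}(x-z)^2$, and let $\mathcal{D}(x)$ be the point mass at $bx$. Then $R(x_1,x_2) = \frac{a}{2}(x_1 - bx_2)^2$ and $x^* = 0$, and:
\begin{equation}
\label{eq:example}
V(x) = \tfrac{1}{2}(c+1)x^2, \qquad g(x) = (c+1+h)x, \qquad f(x) = hx.
\end{equation}
The data always overshoot the prediction, and the learner follows them along $x(t) = e^{ht}x_0$.

\section{ANALYSIS OF REPEATED GRADIENT DESCENT FLOW}
\label{sec:analysis}

We now state the main theorem, with its two bounds merged into one.

\begin{theorem}[Transient and ultimate bounds]
\label{th:main}
Let Assumption~\ref{ass:main} hold with $\eps < c_3^2/c_4$. For $\theta \in (0,1)$, set:
\[
\kappa = \sqrt{\frac{c_2}{c_1}}, \qquad
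\lambda = \frac{\theta(c_3^2 - c_4\eps)}{2c_2}, \qquad
\mu = \frac{\delta(c_4 + 2c_3 + \eps)}{(1-\theta)(c_3^2 - c_4\eps)}.
\]
If $\kappa|x_0 - x^*| \le r$ and $\kappa\mu \le r$, then for all $t \ge 0$:
\begin{equation}
\label{eq:main}
|x(t) - x^*| \le \kappa \max\{ e^{-\lambda t}|x_0 - x^*|,\ \mu \}.
\end{equation}
In particular, with $T = \lambda^{-1}\log\max\{1, |x_0 - x^*|/\mu\}$:
\begin{itemize}
\item $|x(t) - x^*| \le \kappa e^{-\lambda t}|x_0 - x^*|$ for $0 \le t \le T$;
\item $|x(t) - x^*| \le \kappa\mu$ for $t \ge T$.
\end{itemize}
\end{theorem}

\begin{proof}
Take $x^* = 0$ and let $\eta = \delta/\mu$, so that $\eta < c_3/2$. Where $\mu \le |x| \le r$ we have $\delta \le \eta|x|$, so Equations~\eqref{eq:cs}--\eqref{eq:g} give:
\begin{equation}
\label{eq:decay}
\Lf V \le -\big[(c_3-\eta)^2 - (c_4+\eta)(\eps+\eta)\big]|x|^2 = -2\lambda c_2|x|^2 \le -2\lambda V.
\end{equation}
The equality holds because the bracket is $c_3^2 - c_4\eps - \eta(c_4 + 2c_3 + \eps) = \theta(c_3^2 - c_4\eps)$.

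Suppose the trajectory lies in $U$ during $[0,t]$. Let $\sigma$ be the last time in $[0,t]$ at which $|x(\sigma)| \le \mu$, or $\sigma = 0$ if there is none. By Equation~\eqref{eq:decay}, $e^{2\lambda s}V(x(s))$ is nonincreasing on $[\sigma,t]$, so:
\begin{equation}
\label{eq:last}
|x(t)| \le \sqrt{V(x(t))/c_1} \le e^{-\lambda(t-\sigma)}\sqrt{V(x(\sigma))/c_1} \le \kappa e^{-\lambda(t-\sigma)}|x(\sigma)|.
\end{equation}
Either $\sigma = 0$ or $|x(\sigma)| \le \mu$, and Equation~\eqref{eq:main} follows.

Finally, suppose the trajectory leaves $U$, and let $t = \inf\{s : |x(s)| > r\}$. Then $|x(t)| = r \ge \kappa|x(\sigma)|$, so Equation~\eqref{eq:last} forces $\sigma = t$ and hence $\kappa = 1$. But then $V = c_1|x|^2$ and $\nabla V = 2c_1x$ on $U$, so Equation~\eqref{eq:decay} says that $|x|^2$ has negative derivative at time $t$. This contradicts the choice of $t$.
\end{proof}

Note that the two itemized bounds are exactly those of \citet{Dong}. Their ultimate bound is written as $\kappa\max\{\mu, \delta/c_3\}$, which equals $\kappa\mu$ because $\eta < c_3/2$.

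Several parts of the earlier proof have disappeared. There is no second stage, so no sublevel set has to be constructed, shown to be invariant, and placed inside $U$. The comparison principle is not invoked. The expansion into quadratic and linear terms, the splitting of the quadratic term, and the separate threshold $\delta/c_3$ are replaced by the substitution $\delta \le \eta|x|$. The time $T$, previously a hitting time of the unknown trajectory, is now explicit and plays no part in the argument.

We turn to the smallness condition. In place of $\kappa\mu \le r$, the statement in \citet{Dong} has:
\begin{equation}
\label{eq:printed}
\delta \le \sqrt{\frac{c_1}{c_2}}\,\frac{(1-\theta)\,r\,(c_3^2/c_4 - \eps)}{c_4 + 2c_3 + \eps},
\qquad \text{that is,} \qquad \kappa\mu \le \frac{r}{c_4}.
\end{equation}
Their proof uses this condition only to infer that $\kappa\mu \le r$. The inference is valid when $c_4 \ge 1$, and in that case the printed statement is immediate from Theorem~\ref{th:main}. The next result settles the other values of $c_4$, which the earlier proof does not cover.

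\begin{proposition}[Range of the printed condition]
\label{prop:printed}
Fix $c_4 > 0$ and $\theta \in (0,1)$, and replace the hypothesis $\kappa\mu \le r$ of Theorem~\ref{th:main} by Equation~\eqref{eq:printed}. If $c_4 \ge 1-\theta$, the conclusions still hold. If $c_4 < 1-\theta$, there is a problem that satisfies all the hypotheses and has $|x(t)| \to \infty$.
\end{proposition}

\begin{proof}
Both parts are proved in Appendix~\ref{app:printed}.
\end{proof}

\subsection{Removing the upper gradient bound}

The constant $c_4$ enters the proof of Theorem~\ref{th:main} only through Equation~\eqref{eq:decay}. If we factor Equation~\eqref{eq:cs} before estimating it, this constant is not needed.

\begin{theorem}[One-sided gradient bound]
\label{th:lower}
Let Assumption~\ref{ass:main} hold, except possibly for the upper bound in Equation~\eqref{eq:grad}, and let $\eps < c_3$. For $0 < \eta < (c_3-\eps)/2$, set:
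\[
\kappa = \sqrt{\frac{c_2}{c_1}}, \qquad
\lambda = \frac{(c_3-\eta)(c_3-\eps-2\eta)}{2c_2}, \qquad
\mu = \frac{\delta}{\eta}.
\]
If $\kappa|x_0 - x^*| \le r$ and $\kappa\mu \le r$, then Equation~\eqref{eq:main} holds with these constants.
\end{theorem}

\begin{proof}
Take $x^* = 0$. Where $\mu \le |x| \le r$:
\[
\Lf V \le -|\nabla V|\,\big(|\nabla V| - |g|\big) \le -(c_3-\eta)(c_3-\eps-2\eta)|x|^2 \le -2\lambda V.
\]
Use this in place of Equation~\eqref{eq:decay}. The rest of the proof of Theorem~\ref{th:main} is unchanged.
\end{proof}

This result contains Theorem~\ref{th:main}. Under the hypotheses of that theorem, Equation~\eqref{eq:grad} at $|x - x^*| = \mu$ gives $c_3 - \eta \le c_4 + \eta$. Hence $(c_3-\eta)(c_3-\eps-2\eta)$ is at least the positive bracket in Equation~\eqref{eq:decay}, so the same $\eta$ is admissible and the rate is no smaller.

Letting $\eta$ increase to $(c_3-\eps)/2$ in Theorem~\ref{th:lower} also gives:
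\[
\limsup_{t \to \infty}|x(t) - x^*| \le \frac{2\kappa\delta}{c_3 - \eps}.
\]
The threshold $c_3$ for $\eps$ cannot be raised. The example of Section~\ref{sec:example} satisfies Assumption~\ref{ass:main} on every ball with $c_3 = c+1$ and $\eps = c_3 + h$, and its nonzero trajectories diverge for every $h > 0$.

\section{CLOSING REMARKS}
\label{sec:closing}

We showed that the transient and ultimate bounds for the RGD flow are two cases of one estimate, taken from the last visit to a small ball. The same estimate keeps the trajectory in the region where the hypotheses are valid. The proof of Theorem~\ref{th:main} uses only the size of the perturbation, so it also applies to differentiable trajectories driven by a time-varying perturbation that obeys Equation~\eqref{eq:g}.

\appendix

\section{PROOF OF PROPOSITION~\ref{prop:printed}}
\label{app:printed}

Theorems~\ref{th:main} and~\ref{th:lower} do not depend on this appendix. Throughout, we take $x^* = 0$.

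\subsection{A counterexample when $c_4 < 1-\theta$}

Consider the example of Section~\ref{sec:example} with $c = c_4$, and choose:
\[
r = \delta = 1, \qquad c_1 = c_2 = \tfrac12(c+1), \qquad c_3 = c+2, \qquad \eps = c+h, \qquad x_0 = \tfrac12.
\]
By Equation~\eqref{eq:example}, Equation~\eqref{eq:V} holds with equality, and each of the three inequalities in Equations~\eqref{eq:grad} and~\eqref{eq:g} reduces to $|x| \le 1$. Also, $\kappa|x_0| \le r$. Since $c_3^2 - c_4\eps = 4(c+1) - ch$, Equation~\eqref{eq:printed} reads:
\[
1 \le \frac{1-\theta}{c} \cdot \frac{4(c+1) - ch}{4(c+1) + h}.
\]
As $c < 1-\theta$, this holds for all small $h > 0$, and so does $\eps < c_3^2/c_4$. All the hypotheses are satisfied, yet $x(t) = e^{ht}/2 \to \infty$. For a concrete instance, take $c = 1/4$ and $h = \theta = 1/2$, where the right-hand side is $39/22$.

\subsection{Validity when $c_4 \ge 1-\theta$}

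If $\kappa\mu \le r$, Theorem~\ref{th:main} applies. If $\kappa\mu > r$, it is enough to show that the trajectory stays in $U$, since Equation~\eqref{eq:main} then holds trivially. Let $\mu_0 = (1-\theta)\mu$, which does not depend on $\theta$. Equation~\eqref{eq:printed} gives $\kappa\mu_0 \le (1-\theta)r/c_4 \le r$. When $\kappa\mu_0 < r$, Theorem~\ref{th:main} with $1 - \kappa\mu_0/r$ in place of $\theta$ gives $|x(t)| \le r$, as required.

The case $\kappa\mu_0 = r$ remains, and it arises only if $c_4 = 1-\theta$. Where $\mu_0 \le |x| \le r$ we have $\delta/|x| < c_3/2$, and the first inequality of Equation~\eqref{eq:decay}, with $\delta/|x|$ in place of $\eta$, becomes:
\begin{equation}
\label{eq:border}
\Lf V \le -(c_3^2 - c_4\eps)\,|x|\,(|x| - \mu_0).
\end{equation}

If $\kappa > 1$, then $|x_0| \le \mu_0 < r$. Suppose the trajectory first reaches $|x| = r$ at time $t$, and let $\sigma$ be the last earlier time with $|x(\sigma)| \le \mu_0$. Equation~\eqref{eq:border} yields the contradiction:
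\[
c_1r^2 \le V(x(t)) < V(x(\sigma)) \le c_2\mu_0^2 = c_1r^2.
\]

If $\kappa = 1$, then $\nabla V = 2c_1x$ on $U$, and Equation~\eqref{eq:border} gives $\langle x, f(x) \rangle \le 0$ whenever $|x| = r$. Nagumo's theorem \citep[see][]{Blanchini} states that, for a continuous vector field with unique solutions, this boundary condition makes the ball $\{|x| \le r\}$ positively invariant. The trajectory therefore stays in $U$. \qed

\end{document}
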